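\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sv}{sv}

\title{The Minimax Bayes Regret of Multi-task Bayesian Optimization with Random Linear Scalarizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-task Bayesian optimization with random scalarizations, a learner is judged by its Bayes regret: the gap between the optimum and the best of its $T$ queries, averaged over the scalarization weights. Existing guarantees pass through the cumulative regret, and so cannot go below $T^{-\nu/(2\nu+d)}$ for a Mat\'ern-$\nu$ kernel in $d$ dimensions. We find the minimax exponent for linear scalarizations and separable Mat\'ern kernels with $\nu>2$, for any number of tasks, whenever the task matrix has rank at most five (seven if $\nu=5/2$). The exponent always exceeds $\nu/(2\nu+d)$. It is the minimum of three explicit rational functions of $\nu$, $d$ and the rank, and all three cases occur. The lower bound holds for every fixed weight distribution with a continuous density. The matching algorithm rests on a geometric inequality: a near-optimal set is either thick or easy to locate. We also show that no algorithm attains this rate for all weights simultaneously, except when the rank is one or exceeds $d$.
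\end{abstract}

\section{Introduction}

Many expensive experiments return several noisy measurements, and the right way to trade them off is not known when the experiments are run. One can then describe the possible preferences by a distribution over scalarizations, and ask that the queried points contain a good one for a preference drawn later. \citet{paria} call the expected shortfall the \emph{Bayes regret}. \citet{cg} adopt this goal for vector-valued functions in the reproducing kernel Hilbert space (RKHS) of a multi-task kernel. They bound the cumulative regret $R_C(T)$ of their algorithm MT-KB, and control the Bayes regret through the inequality $R_B(T)\le R_C(T)/T+o(1)$. They close by asking whether their bounds depend optimally on the inter-task structure.

For a Mat\'ern-$\nu$ kernel, their bound on $R_C(T)/T$ has order $T^{-(2\nu-d)/(4\nu+2d)}$. The single-task lower bound of \citet{scarlett} shows that no algorithm brings this ratio below $T^{-\nu/(2\nu+d)}$. That lower bound does not apply to the Bayes regret, because the learner only has to query a good point and need not recognize it. On the other hand, one set of $T$ points must serve a continuum of preferences. We determine how these two effects balance for linear scalarizations. Our contributions are as follows.

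\begin{itemize}
\item Let the kernel be $k(x,x')B$, with $k$ Mat\'ern and $\nu>2$, and let $m=\min\{d,\rank B-1\}$ satisfy condition \eqref{eq:cond} below, as every $m\le4$ does. We show that every algorithm has worst-case Bayes regret $\Omega(T^{-\alpha})$, where
\begin{equation}\label{eq:alpha}
\alpha=\frac1d\min\Bigg\{\underbrace{\frac{\nu(d+4)}{2\nu+d}}_{\text{flat}},\ \underbrace{\frac{\nu(d-m+4)+2m}{2\nu+d-m}}_{\text{narrow}},\ \underbrace{\frac{(\nu+\frac m2)(d-m+4)+2m}{2\nu+d+m}}_{\text{wide}}\Bigg\}.
\end{equation}
The three names refer to three families of hard instances.

\item We give an algorithm with Bayes regret $T^{-\alpha+o(1)}$ for every weight distribution. For $m<d$, this improves polynomially on grid search and on any bound obtainable from cumulative regret.

\item We show that averaging over the weights changes the exponent. For $1\le m<d$, an algorithm that is not told the weight distribution is polynomially worse for some distribution.
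\end{itemize}

\textbf{Related work.} The closest works are \citet{paria} and \citet{cg}. \citet{zhang} relate random scalarizations to hypervolume, and \citet{wangjones} extend information-gain bounds to Hilbert-valued outputs. For one task, the cumulative regret and the regret of a single recommended point are known up to logarithms \citep{scarlett,vakili,ma}, and the order of the information gain is known exactly \citep{janz}. Without noise, the best query has minimax regret of order $T^{-\nu/d}$ \citep{bull,wangts}. Approximating a known front by few points is a covering problem; see \citet{dudley} for convex bodies and \citet{wegel} for Pareto fronts. We know of no published matching bounds on the Bayes regret with noise and conflicting objectives.

Several of our tools are borrowed. Hiding a bump is the standard route to lower bounds \citep{bull,scarlett}, and local polynomials are standard in smooth bandits \citep{liu}. We use the parametrization theorem of \citet{yomdin87} and \citet{gromov} in the form given by \citet{bn}. Lemma~\ref{lem:sard} is a version with parameters of the quantitative Sard theorem of \citet{yomdin83}, proved by a section argument in the spirit of \citet{katz}. The use of a proximal map as a parametrization goes back to \citet{minty}.

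\section{Problem statement}

Let $\cX=[0,1]^d$ and let $f:\cX\to\R^n$ be unknown. In each round $t\le T$, a possibly randomized learner chooses $x_t$ from past data and observes $y_t=f(x_t)+\xi_t$. The noise is conditionally $\sigma$-sub-Gaussian: given the past and $x_t$, we have $\E\exp(u^\top\xi_t)\le\exp(\sigma^2\norm u^2/2)$ for all $u$. In lower bounds it is i.i.d.\ $\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$.

\paragraph{Random scalarizations} We use $s_\lambda(y)=\lambda^\top y$, where $\lambda$ has a known distribution $P_\lambda$ on the probability simplex. We call $P_\lambda$ \emph{non-degenerate} if it dominates a positive multiple of the uniform measure on some non-empty relatively open subset of the simplex. Examples are the Dirichlet distributions and the law of $u/\norm u_1$ for $u$ uniform on $[0,1]^n$, which \citet{cg} use in their experiments with linear scalarizations.

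\paragraph{Performance metric} Let $x^\star_\lambda$ be a measurably chosen maximizer of $\lambda^\top f$, and put
\[
g_\lambda(x)=\lambda^\top f(x^\star_\lambda)-\lambda^\top f(x),\qquad r_\lambda(T)=\min_{t\le T}g_\lambda(x_t),\qquad R_B(T)=\int r_\lambda(T)\,dP_\lambda .
\]
A point with $g_\lambda(x)\le\varepsilon$ is called $\varepsilon$-optimal.

\paragraph{Regularity assumptions} The multi-task kernel is $\Gamma(x,x')=k(x,x')B$, where $k$ is Mat\'ern-$\nu$ and $B\neq0$ is positive semi-definite. We assume $\norm f_\Gamma\le b$ for a known $b>0$. Up to equivalence of norms, the RKHS consists of the functions with values in the range of $B$ whose coordinates lie in the Sobolev space $H^\tau(\cX)$, $\tau=\nu+d/2$ \citep{kanagawa}. With $m=\min\{d,\rank B-1\}$, we assume throughout that
\begin{equation}\label{eq:cond}
\nu>2\qquad\text{and}\qquad(m-4)(2\nu+m)<4m .
\end{equation}
The first condition gives $\norm f_{C^2}\le C$, where $\norm\cdot_{C^2}$ is the largest of the sup norms of a map and of its first two derivatives, in operator norm. The second holds if $\rank B\le5$, or $d\le4$, or $\nu=5/2$ and $\rank B\le7$.

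\paragraph{Notation} The positive constants $c,C$ may change between occurrences. They may depend on $d,n,k,B,b,\sigma$, on the parameter $L$ below, and, in lower bounds, on $P_\lambda$. They never depend on $f$, $\lambda$ or $T$. We write $\Ball(x,t)$ for the closed Euclidean ball, $\Pi$ for the nearest-point projection onto $\cX$, and $\sv_1\ge\sv_2\ge\cdots$ for singular values.

\section{Our approach}\label{sec:approach}

A regular grid that includes the boundary has $r_\lambda(T)\le CT^{-2/d}$ for all $\lambda$. To see this, round those coordinates of $x^\star_\lambda$ that lie in $(0,1)$, and note that the corresponding partial derivatives of $g_\lambda$ vanish. When $m=d$ we have $\alpha=2/d$, and our algorithm is this grid.

Now let $m<d$. We express outputs in an orthonormal basis of the range of $B$, and replace $\lambda$ by its projection onto that range, rescaled to unit length. (If the projection is zero, any unit vector will do.) This can only increase $r_\lambda$. For the algorithm and its analysis, we therefore take $f:\cX\to\R^{m+1}$ and $\lambda$ in the unit sphere $\mathbb S^m$.

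Fix an integer $L\ge1+\sqrt d$. The \emph{cells} of level $i$ are the closed grid cubes of side $L^{-i}$ in $\cX$, and they form a tree. For a cell $Q$ of side $h_Q$, let $\iota_Q$ be the scaling and translation of $\R^d$ that takes $[0,1]^d$ to $Q$, and put $f_Q=f\circ\iota_Q$. Fix $D$ nodes in $[0,1]^d$ that are unisolvent for polynomials of degree less than $\tau$. We query the image of each node under $\iota_Q$ a number $N_Q$ of times, and let $\mu_Q$ be the polynomial that interpolates the averages. If $N_Q=0$, we set $\mu_Q=0$. The cell is \emph{accurate} if $\norm{f_Q-\mu_Q}_{C^2}\le C_0h_Q^\nu$, with $C_0$ as in Lemma~\ref{lem:est}.

\subsection{Localization: choosing a cell for one weight}

Given $\lambda$ and a cell $R$, define the estimated gap and the plausible set
\[
\pi(y)=\frac{\max_{[0,1]^d}\lambda^\top\mu_R-\lambda^\top\mu_R(y)}{3C_0h_R^\nu},\qquad S=\{y\in[0,1]^d:\pi(y)\le1\}.
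\]
Apply the Yomdin--Gromov theorem (Lemma~\ref{lem:yg}) to the graph of $\pi$ over $S$. It covers $S$ by boundedly many \emph{charts} $\phi:[0,1]^d\to S$ such that $\phi$ and $\pi\circ\phi$ have uniformly bounded, uniformly Lipschitz derivatives. We add to this list all maps obtained from a chart by freezing some arguments at $0$ or $1$, still viewed as maps on $[0,1]^d$.

The \emph{label} $j_\lambda(R')$ of a child $R'$ of $R$ counts the directions in which a nearby chart is thin. It is the largest $j\in\{1,\dots,m\}$ for which some chart $\phi$ and some $t\in(0,1)^d$ satisfy
\begin{equation}\label{eq:label}
\operatorname{dist}\big(\phi(t),\iota_R^{-1}(R')\big)\le1/L\qquad\text{and}\qquad\sv_{d-j+1}(D\phi(t))<1/L .
\end{equation}
The label is $0$ if there is no such $j$.

The labels guide a random descent from the root. At each cell, draw $j$ uniformly from $\{0,\dots,m\}$ and move to a uniformly chosen child of label at least $j$. If there is none, choose uniformly among all children. Let $w_\lambda(Q)$ be the probability of visiting $Q$, and put $w(Q)=\int w_\lambda(Q)\,dP_\lambda$. These numbers depend only on estimates at levels coarser than $Q$.

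\subsection{Covering: choosing a point for all weights}

Inside a cell $Q$ we use one sampler for all weights. For $\delta>0$, $\lambda\in\mathbb S^m$ and $z\in(-3,3)^d$, let $\Phi_\lambda(z)$ be the lexicographically first maximizer of
\begin{equation}\label{eq:prox}
y\mapsto\lambda^\top\mu_Q(y)/\delta-\norm{y-z}^2\qquad\text{on }[0,1]^d .
\end{equation}
For $\ell\in(0,1]$, wherever $\Phi_\lambda$ is differentiable, put
\[
J_\lambda(z)=\prod_{i=1}^{d-m}\big(\sv_i(D\Phi_\lambda(z))+\ell\big).
\]
For $J<1$, let $U(\delta,\ell,J)$ be the union of the balls $\Ball(\Phi_\lambda(z),\ell)$ over all $(\lambda,z)$ with $J_\lambda(z)\le J$. Let $U(\delta,\ell,1)=[-1,2]^d$.

Let $\cG$ be the set of powers of two in $[T^{-4d},1]$. The sampler $\mathsf{Cover}(Q)$ draws $(\delta,\ell,J)$ uniformly from $\cG^3$. It then draws independent uniform points $Y\in U(\delta,\ell,J)$ and $Y'\in\Ball(0,2\ell)$, and returns $\Pi(\iota_Q(Y+Y'))$. If $U(\delta,\ell,J)$ has zero volume, it returns an arbitrary point. Algorithm~\ref{alg} combines the two parts.

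\begin{algorithm}[t]
\caption{Multi-task localize and cover (MT-LC)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Require:} Kernel $\Gamma$, bounds $b$ and $\sigma$, distribution $P_\lambda$, budget $T$, integer $L$
\STATE Set $I=\lfloor\log_LT\rfloor$ and $T_0=\lfloor T/(2I+2)\rfloor$
\FOR{level $i=0,\dots,I$}
\STATE For each cell $Q$ of level $i$, compute $w(Q)$ and estimate $\mu_Q$ with $N_Q=\lfloor T_0w(Q)/D\rfloor$
\ENDFOR
\FOR{level $i=0,\dots,I$}
\STATE Independently $T_0$ times, draw a cell $Q$ of level $i$ from $w$ and query $\mathsf{Cover}(Q)$
\ENDFOR
\STATE Spend any remaining queries arbitrarily
\end{algorithmic}
\end{algorithm}

\paragraph{Computational complexity} MT-LC needs exact operations on semialgebraic sets and integration against $P_\lambda$. Its purpose is to establish the query complexity, and we make no claim about its running time.

\section{Theoretical results}

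We begin with the inequality that links the two parts of the algorithm. All proofs are in the appendix. For a cell $Q$ with path $Q_0\supset\dots\supset Q_i=Q$ from the root, define
\[
\Theta_\lambda(Q)=L^{j_\lambda(Q_1)+\dots+j_\lambda(Q_i)}\in[1,h_Q^{-m}].
\]

\begin{theorem}[Localization--coverage inequality]\label{thm:key}
Let $m<d$, and let $Q$ be a cell of level $i$ and side $h$.

(a) There is $c_0\in(0,1)$, independent of $L$, such that the descent moves from a cell to its child $R'$ with probability at least $c_0L^{j_\lambda(R')-d}$. Hence $w_\lambda(Q)\ge c_0^i\,h^d\,\Theta_\lambda(Q)$.

(b) Suppose that $x^\star_\lambda\in Q$, that all proper ancestors of $Q$ are accurate, and that $\norm{f_Q-\mu_Q}_{C^2}\le\delta$ with $\delta\in\cG$. If $T^{-4}\le\varepsilon\le c\min\{\delta,h^\nu\}$, then $x\sim\mathsf{Cover}(Q)$ satisfies
\[
\Prob[g_\lambda(x)\le C\varepsilon]\ge\frac{c}{\log^4T}\Big(\frac\varepsilon\delta\Big)^{\frac{d-m}2}\Big(\frac{\varepsilon}{h^\nu}\Big)^{\frac m2}\Theta_\lambda(Q)^{-\frac{\nu-2}2}.
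\]
\end{theorem}

When $\Theta_\lambda(Q)$ is large, the descent finds the right cell often. When it is small, the near-optimal set is thick and the sampler hits it often. No curvature or uniqueness assumption is made on the maximizers.

\subsection{Regret bounds}

\begin{theorem}[Bayes regret of MT-LC]\label{thm:upper}
For every $\eta>0$ there are $L$ and $C$ such that, for every $P_\lambda$, every $T\ge2$ and every $f$ with $\norm f_\Gamma\le b$, MT-LC satisfies $\E R_B(T)\le CT^{-\alpha+\eta}$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $P_\lambda$ be non-degenerate. For every $T$ and every algorithm, there is $f$ with $\norm f_\Gamma\le b$ and $\E R_B(T)\ge cT^{-\alpha}$.
\end{theorem}

The minimax Bayes regret is therefore $T^{-\alpha+o(1)}$ for each non-degenerate $P_\lambda$. The three terms in \eqref{eq:alpha} come from three ways of hiding bumps of width $h$.
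\begin{itemize}
\item In the \emph{flat} instance, all weights share one maximizer, at the top of a bump that may lie anywhere.
\item In the \emph{narrow} instance, the weight fixes $m$ coordinates of the maximizer, within a window of width $h$. The single bump is easier to find, but the queries must cover an $m$-dimensional set of maximizers on it.
\item In the \emph{wide} instance, these coordinates range over all of $[0,1]^m$. Affecting most weights now takes $h^{-m}$ bumps, which must share the RKHS norm.
\end{itemize}
Table~\ref{tab} shows that each instance is the hardest for some parameters.

\begin{table}[t]
\centering
\begin{tabular}{cccccc}
\toprule
$(\nu,d)$ & MT-KB bound & Limit via $R_C(T)/T$ & Grid & Minimax $\alpha$ & Hardest\\
\midrule
$(5/2,\,2)$ & 0.214 & 0.357 & 1.000 & 1.063 & wide\\
$(5/2,\,4)$ & 0.056 & 0.278 & 0.500 & 0.556 & flat\\
$(9/2,\,6)$ & 0.100 & 0.300 & 0.333 & 0.490 & wide\\
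$(10,\,30)$ & vacuous & 0.200 & 0.067 & 0.226 & narrow\\
\bottomrule
\end{tabular}
\caption{Exponents of $1/T$ when $\rank B=2$; larger is better. The two columns based on $R_C$ ignore the $o(1)$ term in the passage to $R_B$.}\label{tab}
\end{table}

\begin{remark}[Inter-task structure]
For fixed $B$, the exponent depends on $B$ only through its rank, and sometimes not at all. Take $\nu=5/2$. Comparing the terms of \eqref{eq:alpha} shows that the flat one is smallest whenever $d-m\ge2$. So up to $\min\{7,d-1\}$ unrelated tasks have the same exponent as identical tasks.
\end{remark}

\begin{remark}[Squared exponential kernel]
Its RKHS on $\cX$ embeds in every Mat\'ern RKHS. For $m\le4$, letting $\nu\to\infty$ in Theorem~\ref{thm:upper} gives Bayes regret at most $T^{-1/2-(4-m)/(2d)+o(1)}$. We do not prove a lower bound for this kernel.
\end{remark}

Theorem~\ref{thm:upper} relies on the average over weights. The function can be rough in only a few cells, and a rough cell either matters to few weights or attracts many samples. The next result shows that this gain is unavailable to a method that must approximate the front for every weight.

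\begin{theorem}[Price of ignoring the weight distribution]\label{thm:unif}
Let $1\le m<d$. Every algorithm satisfies
\[
\sup_{\norm f_\Gamma\le b}\ \sup_\lambda\ \E\,r_\lambda(T)\ge cT^{-\alpha'},\qquad\text{where}\quad\alpha'=\frac{\nu(d-m+4)+2m}{d(2\nu+d)}<\alpha .
\]
In particular, an algorithm that does not depend on $P_\lambda$ has worst-case Bayes regret at least $cT^{-\alpha'}$ for some $P_\lambda$.
\end{theorem}

\section{Concluding remarks}

Under \eqref{eq:cond}, the Bayes regret guarantee of \citet{cg} for linear scalarizations can be improved to $T^{-\alpha+o(1)}$ and no further. Our lower bounds apply to all algorithms, and do not determine the true Bayes regret of MT-KB itself. We leave open the $T^{o(1)}$ factor, the higher ranks excluded by \eqref{eq:cond}, and the Chebyshev scalarization. It would also be useful to know whether a practical algorithm attains $\alpha$, and whether it can keep optimal cumulative regret while doing so.

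\newpage
\appendix
\begin{center}\huge Appendix\end{center}

\section{Preliminaries}

\paragraph{Local estimation} Let $|f|_{H^\tau(Q)}$ be the top-order Sobolev seminorm on $Q$, in Slobodeckij form if $\tau$ is not an integer. Its square is superadditive over cells with disjoint interiors. Let $M$ be a constant that bounds $|f|_{H^\tau(\cX)}$ whenever $\norm f_\Gamma\le b$, and put $a_Q=|f|_{H^\tau(Q)}/M$. Then
\begin{equation}\label{eq:energy}
\sum_{Q\text{ of level }i}a_Q^2\le1\qquad\text{for every }i.
\end{equation}

\begin{lemma}[Estimation error]\label{lem:est}
There is $C_0$ such that, with probability at least $1-T^{-3}$, every cell with $N_Q\ge1$ satisfies
\[
\norm{f_Q-\mu_Q}_{C^2}\le\tfrac12C_0\Big(a_Qh_Q^\nu+\sqrt{\log T/N_Q}\Big).
\]
\end{lemma}
\begin{proof}
The Bramble--Hilbert lemma, which also holds for fractional orders \citep{dupont}, gives a polynomial $p$ of degree less than $\tau$ with $\norm{f_Q-p}_{H^\tau}\le C|f_Q|_{H^\tau}$ on $[0,1]^d$. By scaling, $|f_Q|_{H^\tau}=Ma_Qh_Q^\nu$. Since $\nu>2$, the space $H^\tau$ embeds in $C^2$. Interpolation reproduces $p$ and is a bounded linear map from node values to $C^2$. This gives the first term.

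The sample sizes of a level are fixed before that level is queried. Conditionally on earlier levels, each noise average is therefore $\sigma/\sqrt{N_Q}$-sub-Gaussian. A union bound over the at most $T_0$ averages in each level gives the second term.
\end{proof}

\paragraph{Semialgebraic sets} We call a set \emph{tame} if it is a Boolean combination of boundedly many polynomial inequalities of bounded degree in boundedly many variables. The bounds depend only on $d$ and $\nu$, and the coefficients are arbitrary. A map is tame if its graph is. We use the following standard facts \citep{vdd}; their uniformity follows by treating coefficients as variables.
\begin{enumerate}
\item[(F1)] A set defined from tame sets by a first-order formula of bounded length is tame.
\item[(F2)] A tame surjection has a tame right inverse.
\item[(F3)] A tame map on a subset of $\R^d$ is $C^1$, with locally constant rank, on an open set that contains almost all of its domain.
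\item[(F4)] A tame set has boundedly many connected components.
\end{enumerate}

\begin{lemma}[Yomdin--Gromov]\label{lem:yg}
A compact tame subset of $[0,1]^{d+1}$ of dimension at most $d$ is the union of the images of at most $C$ tame $C^1$ maps on $[0,1]^d$ whose derivatives are bounded by $C$ and $C$-Lipschitz. Here $C$ depends only on $d$ and $\nu$.
\end{lemma}

This is the case of smoothness order two of \citet[Theorem 1]{bn}, which gives maps on open cubes with bounded first and second derivatives. We add dummy arguments if necessary and extend the maps to the closed cube by continuity. Their images stay in the set because it is compact. By (F1) and (F2), the maps can be chosen measurably in the coefficients.

\begin{lemma}[Volume of near-critical values in a family]\label{lem:sard}
Let $\Lambda$ be tame of dimension at most $p<d$, let $\Omega\subset(-3,3)^d$ be an open cube, and let $(\lambda,z)\mapsto\Phi_\lambda(z)$ be a tame map from $\Lambda\times\Omega$ to $[0,1]^d$. For $\ell\in(0,1]$ and $J>0$, let $E$ be the set of pairs $(\lambda,z)$ such that $\Phi_\lambda$ is differentiable at $z$ and
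\[
\prod_{i=1}^{d-p}\big(\sv_i(D\Phi_\lambda(z))+\ell\big)\le J.
\]
Then $U=\bigcup_{(\lambda,z)\in E}\Ball(\Phi_\lambda(z),\ell)$ has volume at most $CJ$, with $C$ depending only on $d$ and $\nu$.
\end{lemma}
\begin{proof}
By (F1) and (F2), there are tame maps on $U$ with
\[
x=\Phi_{\lambda(x)}(z(x))+\ell u(x),\qquad(\lambda(x),z(x))\in E,\qquad\norm{u(x)}\le1 .
\]
By (F3), near almost every $x\in U$ these maps are $C^1$ and $\lambda(\cdot)$ has constant rank, which is at most $p$. The level set of $\lambda(\cdot)$ through such an $x$ is locally a manifold of dimension at least $e=d-p$. Differentiating along it shows that the matrix product
\[
\big[\,D\Phi_\lambda(z)\ \ \ \ell I_d\,\big]\;D(z,u)(x)
\]
fixes every vector of an $e$-dimensional subspace. Its $e$-th exterior power therefore has norm at least one. The first factor has singular values $(\sv_i^2+\ell^2)^{1/2}$, so its $e$-th exterior power has norm at most $J$. Hence $1\le J\sum_\Delta|\Delta(x)|$, where $\Delta$ runs over the $e\times e$ minors of $D(z,u)$.

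Up to sign, each $\Delta$ is the Jacobian of a map into $\R^d$ formed from $e$ coordinates of $(z,u)$ and $p$ coordinates of $x$. This map is tame and has values in $[-3,3]^d$. Points with non-zero Jacobian are isolated in their fibres, so by (F4) each fibre contains boundedly many of them. The area formula gives $\int_U|\Delta|\le C$. Integrating $1\le J\sum_\Delta|\Delta|$ over $U$ proves the lemma.
\end{proof}

\section{Localization and coverage}

In the next two lemmas, $\lambda,Q,h,\delta,\varepsilon$ are as in Theorem~\ref{thm:key}(b). We write $g=g_\lambda$, $\Theta=\Theta_\lambda(Q)$ and $q=(\nu-2)/2$.

\subsection{Getting close to a near-optimal point}

\begin{lemma}\label{lem:close}
For every $\ell\in[T^{-2},1]$ there is $J\in\cG$ with the following property. With probability at least
\[
c\,\ell^m(\varepsilon/\delta)^{(d-m)/2}/\log T,
\]
a uniform point $Y$ of $U(\delta,\ell,J)$ lies within distance $\ell$ of some $y\in[0,1]^d$ with $g(\iota_Q(y))\le\varepsilon$.
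\end{lemma}
\begin{proof}
Put $G=g\circ\iota_Q/\delta$, $H=\lambda^\top(f_Q-\mu_Q)/\delta$ and $y^\star=\iota_Q^{-1}(x^\star_\lambda)$. Then $G(y^\star)=0$ and $\norm H_{C^2}\le1$. By \eqref{eq:prox}, the point $y=\Phi_\lambda(z)$ minimizes $G+H+\norm{\cdot-z}^2$. Set $z^\star=y^\star+\nabla H(y^\star)/2$ and $v=y-y^\star$. Comparing $y$ with $y^\star$ and using $H(y)-H(y^\star)\ge\nabla H(y^\star)^\top v-\norm v^2/2$, we get
\[
G(y)\le2v^\top(z-z^\star)-\norm v^2/2\le2\norm{z-z^\star}^2 .
\]
So $\iota_Q(\Phi_\lambda(z))$ is $\varepsilon$-optimal for all $z\in\Ball(z^\star,\varrho)$, where $\varrho=\sqrt{\varepsilon/(2\delta)}\le1$. This ball lies in $(-3,3)^d$.

The map $\Phi_\lambda$ selects a subgradient of the convex function
\[
z\mapsto\max_{y\in[0,1]^d}\Big\{y^\top z+\tfrac12\big(\lambda^\top\mu_Q(y)/\delta-\norm y^2\big)\Big\}.
\]
It is therefore monotone. By (F3) it is $C^1$ on an open set of full measure, and there its derivative is symmetric and positive semi-definite. To each $z$ in this set, assign the least power of two $J\ge\min\{1,J_\lambda(z)\}$. Since $J_\lambda(z)\ge\ell^d$, we have $J\in\cG$. Moreover,
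\[
J_\lambda(z)\ge J/2\qquad\text{and}\qquad\Ball(\Phi_\lambda(z),\ell)\subset U(\delta,\ell,J).
\]
Some $J$ is assigned on a set $A\subset\Ball(z^\star,\varrho)$ of volume at least $c\varrho^d/\log T$.

Consider $\Psi(z)=\Phi_\lambda(z)+(\ell/\varrho)(z-z^\star)$. It is injective because $\Phi_\lambda$ is monotone. On $A$ it lies within $\ell$ of $\Phi_\lambda$, and its Jacobian is
\[
\prod_{i=1}^d\big(\sv_i(D\Phi_\lambda)+\ell/\varrho\big)\ge(J/2)(\ell/\varrho)^m .
\]
Thus $\Psi(A)$ is a subset of $U(\delta,\ell,J)$ of volume at least $cJ\ell^m\varrho^{d-m}/\log T$, and all its points have the required property. Finally, $\vol U(\delta,\ell,J)\le CJ$. This is clear for $J=1$, and for $J<1$ it is Lemma~\ref{lem:sard} with $\Lambda=\mathbb S^m$ and $p=m$.
\end{proof}

\subsection{Thickness of the near-optimal set}

\begin{lemma}\label{lem:thick}
There is a power of two $\ell\in[T^{-2},1]$ such that, for every $y\in Q$ with $g(y)\le\varepsilon$,
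\[
\vol\{x\in\Ball(y,\ell h):g(\Pi x)\le C\varepsilon\}\ge c\,(\ell h)^d\,\ell^{-m}(\varepsilon/h^\nu)^{m/2}\,\Theta^{-q}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a penalization argument.} Let $G\ge0$ have a $C$-Lipschitz gradient on $[0,1]^d$, and let $G(t)\le C\varrho^2$. Let $t'$ minimize $G+\norm{\cdot-t}^2$ on the cube, and call a coordinate of $t'$ \emph{free} if it lies in $(0,1)$. Then $G(t')\le C\varrho^2$ and $\norm{t'-t}\le C\varrho$. By first-order optimality, the partial derivatives of $G$ at $t'$ in the free coordinates are at most $C\varrho$ in absolute value. Hence $G\le C\varrho^2$ at every point of the cube obtained from $t'$ by changing free coordinates by at most $\varrho$.

\emph{Step 2: the relevant scales.} For $i=1,\dots,m$, let $R_i$ be the smallest proper ancestor of $Q$ whose child on the path to $Q$ has label less than $i$. Let $\rho_i$ be its side. Put $\rho_i=1$ if there is no such ancestor, and put $\rho_0=1$. If $R_{i-1}$ exists, then so does $R_i$, and $R_i\subset R_{i-1}$. At least $\log_L(\rho_i/h)-1$ labels on the path are $i$ or more, so
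\begin{equation}\label{eq:theta}
\Theta\ge\prod_{i=1}^m\frac{\rho_i}{Lh}.
\end{equation}
Set $\ell_i=\sqrt\varepsilon\,\rho_i^{-q}$. Then $\sqrt\varepsilon=\ell_0\le\dots\le\ell_m\le h\sqrt{\varepsilon/h^\nu}$. We take the constant in the hypothesis $\varepsilon\le ch^\nu$ so small that $C\ell_m\le h/2$ and $C\varepsilon\le C_0h^\nu$ for each of the finitely many constants $C$ below.

\emph{Step 3: a patch at each scale.} Suppose that $R_i$ exists, and let $y'\in R_i\cap\Ball(y,C\ell_m)$ satisfy $g(y')\le C\varepsilon$. Put $e=d-i+1$. We claim that
\[
R_i\cap\Ball(y',C\ell_i)\cap\{g\le C\varepsilon\}
\]
contains a $C$-bi-Lipschitz image of an $e$-dimensional cube of side $c\ell_i$. We call this image a \emph{patch}.

Since $R_i$ is accurate and $g(y')\le C_0\rho_i^\nu$, the point $\iota_{R_i}^{-1}(y')$ lies in the plausible set of $R_i$. So it equals $\phi(t)$ for some chart $\phi$. Let $G=g\circ\iota_{R_i}\circ\phi/\rho_i^\nu$. Up to an additive constant,
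\[
G=3C_0\,\pi\circ\phi-\rho_i^{-\nu}\lambda^\top(f_{R_i}-\mu_{R_i})\circ\phi ,
\]
so $G$ has a $C$-Lipschitz gradient. Apply Step 1 with $\varrho=\sqrt{\varepsilon/\rho_i^\nu}=\ell_i/\rho_i\le1$.

The point $\iota_{R_i}(\phi(t'))$ is within $C\ell_m\le\rho_i/L$ of $Q$. Freezing the non-free coordinates of $t'$ gives another chart on our list. The child of $R_i$ that contains $Q$ has label less than $i$, so by \eqref{eq:label} the free columns of $D\phi(t')$ form a matrix with $\sv_e\ge1/L$. By the Cauchy--Binet formula and the bound on $D\phi$, some $e$ of these columns form a matrix whose least singular value is at least $c$.

Vary these $e$ coordinates, starting from $t'$, over intervals of length $c'\varrho$ inside $[0,1]$. Since $D\phi$ is Lipschitz, $\phi$ is bi-Lipschitz on the resulting cube if $c'$ is a small enough constant. By Step 1, $G\le C\varrho^2$ on this cube. Its image under $\iota_{R_i}\circ\phi$ is the patch.

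\emph{Step 4: combining the scales.} Put $A_m=\{y\}$. For $i=m,\dots,1$, let $A_{i-1}$ be the union of the patches of all $y'\in A_i$. If $R_i$ does not exist, then $\ell_i=\ell_{i-1}$ and we put $A_{i-1}=A_i$. The cells $R_i$ are nested and there are at most $m$ steps, so Step 3 applies each time. Thus $A_0\subset\Ball(y,C\ell_m)\cap\{g\le C\varepsilon\}$.

Let $n_i$ be the largest size of an $\ell_i$-separated subset of $A_i$. From such a subset we can keep a constant fraction whose patches are at mutual distance at least $\ell_i$. Each patch contains at least $c(\ell_i/\ell_{i-1})^{d-i+1}$ points that are $\ell_{i-1}$-separated. Hence
\[
n_{i-1}\ge c\,n_i(\ell_i/\ell_{i-1})^{d-i+1}.
\]
Now apply Step 1 to $G=g$ on $\cX$, with $\varrho=\ell_0$, at each of $n_0$ separated points of $A_0$. Move the free coordinates within $[0,1]$ and the other coordinates outwards, where $\Pi$ undoes the movement. This gives a $d$-dimensional cube of side $\ell_0/2$, within $C\ell_0$ of the point, on which $g\circ\Pi\le C\varepsilon$. These cubes lie in $\Ball(y,C\ell_m)$ and have bounded overlap. Their union therefore has volume at least
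\[
c\,\ell_0^d\prod_{i=1}^m\Big(\frac{\ell_i}{\ell_{i-1}}\Big)^{d-i+1}=c\,\ell_m^{d-m}\prod_{i=1}^m\ell_i\ \ge\ c\,\ell_m^{d-m}h^m(\varepsilon/h^\nu)^{m/2}\Theta^{-q},
\]
by \eqref{eq:theta}. Choose a power of two $\ell$ with $C\ell_m\le\ell h<2C\ell_m$. It does not depend on $y$, and $T^{-2}\le\sqrt\varepsilon\le\ell\le1$.
\end{proof}

\subsection{The inequality (Proof of Theorem~\ref{thm:key})}

(a) Let $1\le j\le m$ and $\ell=(1+\sqrt d)/L$. In the coordinates of its parent, a child of label at least $j$ is contained in a ball $\Ball(\phi(t),\ell)$ with
\[
\prod_{i=1}^d\big(\sv_i(D\phi(t))+\ell\big)\le C_1L^{-j}.
\]
Apply Lemma~\ref{lem:sard} with $p=0$ to each chart. It shows that there are at most $C_2L^{d-j}$ such children, where $C_1$ and $C_2$ depend only on $d$ and $\nu$. The same bound is trivial for $j=0$. The descent draws $j=j_\lambda(R')$ with probability $1/(m+1)$, which proves (a).

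(b) Take $\ell$ from Lemma~\ref{lem:thick}, and then $J$ from Lemma~\ref{lem:close}. The sampler draws this triple $(\delta,\ell,J)$ with probability at least $c/\log^3T$. On the event of Lemma~\ref{lem:close}, the point $\iota_Q(Y+Y')$ is, given $Y$, uniform on a ball of radius $2\ell h$. That ball contains $\Ball(y,\ell h)$ for some $\varepsilon$-optimal $y\in Q$. By Lemma~\ref{lem:thick}, the returned point is then $C\varepsilon$-optimal with probability at least $c\,\ell^{-m}(\varepsilon/h^\nu)^{m/2}\Theta^{-q}$. Multiplying the three probabilities cancels $\ell^m$ and proves (b). \qed

\section{Regret bound for MT-LC (Proof of Theorem~\ref{thm:upper})}

The case $m=d$ was settled in Section~\ref{sec:approach}, so let $m<d$. The regret is bounded by a constant, so we may assume that $T$ is large. It suffices to prove the bound $C\sqrt{\log T}\,T^{-(1-2\eta)\alpha}$ for each $\eta\in(0,1/2)$. Choose $L$ with $c_0\ge L^{-\eta}$, so that $c_0^i\ge T^{-\eta}$ for $i\le I$, and put $T_1=T^{1-2\eta}$.

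Condition on the data of the first loop, and assume the event of Lemma~\ref{lem:est}. Its complement contributes $O(T^{-3})$, which is negligible since $\alpha<3$.

\paragraph{Rough cells receive many samples} For each $\lambda$, fix measurably a path $Q_0\supset\dots\supset Q_I$ of cells containing $x^\star_\lambda$. Write $h_i=L^{-i}$, $a_i=a_{Q_i}$ and $\Theta_i=\Theta_\lambda(Q_i)$. Define
\[
Z_\lambda=1+\sum_{i=0}^Ia_i^2\,\frac{w_\lambda(Q_i)}{w(Q_i)}.
\]
Bound each term by the corresponding sum over all cells of its level. Since $w(Q)=\int w_\lambda(Q)\,dP_\lambda$, inequality \eqref{eq:energy} gives
\begin{equation}\label{eq:Z}
\int Z_\lambda\,dP_\lambda\le I+2 .
\end{equation}
Now fix $\lambda$, and define $\beta_i\in(0,1]$ by $\beta_i^2=\max\{1/\Theta_i,\ a_i^2/Z_\lambda\}$. Theorem~\ref{thm:key}(a), applied to every weight, gives $w(Q_i)\ge T^{-\eta}h_i^d$. Applied to $\lambda$, it gives $w(Q_i)\ge a_i^2w_\lambda(Q_i)/Z_\lambda\ge T^{-\eta}h_i^d\Theta_ia_i^2/Z_\lambda$. Together,
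\begin{equation}\label{eq:w}
w(Q_i)\ge T^{-\eta}h_i^d\,\Theta_i\beta_i^2 .
\end{equation}

\paragraph{The critical level} Let $i$ be the first level at which $T_1h_i^{d+2\nu}\Theta_i\beta_i^4<1$. The left side equals $T_1$ at level $0$ and is at most $Th_i^{2\nu}$ in general. So this level exists and $1\le i\le I$. At every earlier level $i'$, \eqref{eq:w} yields
\[
T_0w(Q_{i'})\ge c\,\frac{T^\eta}{\log T}\,(\beta_{i'}h_{i'}^\nu)^{-2}.
\]
By Lemma~\ref{lem:est}, all proper ancestors of $Q_i$ are therefore accurate.

Write $Q=Q_i$, $h=h_i$, $\Theta=\Theta_i$, and put
\[
\beta=\min\big\{1,(T_1h^{d+2\nu}\Theta)^{-1/4}\big\},\qquad\delta_0=\beta h^\nu .
\]
Between consecutive levels, $h_i$ and $\Theta_i$ change by bounded factors. The choice of $i$ thus gives
\begin{equation}\label{eq:crit}
\beta_i\le\beta\le C\beta_{i-1},\qquad c\le T_1h^{d+2\nu}\Theta\beta^4\le1 .
\end{equation}
Theorem~\ref{thm:key}(a) also gives $w(Q)\ge c\,w(Q_{i-1})$. Combining this with \eqref{eq:w} at level $i-1$ and with \eqref{eq:crit}, we obtain
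\begin{equation}\label{eq:budget}
T_0w(Q)\ge c\,\frac{T^\eta}{\log T}\,\delta_0^{-2}.
\end{equation}
By Lemma~\ref{lem:est}, there is a power of two $\delta$ with
\[
\norm{f_Q-\mu_Q}_{C^2}\le\delta\qquad\text{and}\qquad\delta_0\le\delta\le C(a_ih^\nu+\delta_0).
\]
Since $a_i\le\min\{1,\sqrt{Z_\lambda}\,\beta\}$, it follows that $\delta\le Ch^\nu$ and $\delta\le C\sqrt{Z_\lambda}\,\delta_0$.

\paragraph{Hitting a near-optimal point} Write $\Theta=h^{-u}$ and $\beta=h^{v/2}$. Since $1/\Theta\le\beta^2\le1$ and $\Theta\le h^{-m}$, the pair $(u,v)$ lies in the triangle $0\le v\le u\le m$. By \eqref{eq:crit},
\begin{equation}\label{eq:h}
h^{2\nu+d-u+2v}\le1/T_1,
\end{equation}
so $h\to0$ as $T\to\infty$, uniformly in $\lambda$ and the data. Define $\kappa$ and $\varepsilon$ by
\[
\kappa^d=\delta_0^4\,\beta^{-m}\,\Theta^{\nu-2}=h^{4\nu-(\nu-2)u+(4-m)v/2},\qquad\varepsilon=\delta\kappa .
\]
At the vertices $(0,0)$, $(m,0)$ and $(m,m)$, the last exponent equals $4\nu$, $(4-m)\nu+2m$ and $(4-m)(\nu+m/2)+2m$. All three are positive by \eqref{eq:cond}, so $\kappa\to0$ uniformly. Also $\delta_0\ge T^{-1/2}$ by \eqref{eq:budget}, so $\varepsilon\ge\delta_0^5\ge T^{-4}$ and $\delta\in\cG$. Thus Theorem~\ref{thm:key}(b) applies. One call of $\mathsf{Cover}(Q)$ is $C\varepsilon$-optimal with probability at least
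\[
\frac{c}{\log^4T}\,\kappa^{d/2}\beta^{m/2}\Theta^{-(\nu-2)/2}=\frac{c\,\delta_0^2}{\log^4T}.
\]
By \eqref{eq:budget}, all $T_0$ draws at level $i$ fail with probability at most $\exp(-cT^\eta/\log^5T)$. Otherwise $r_\lambda(T)\le C\varepsilon\le C\sqrt{Z_\lambda}\,\delta_0\kappa$.

\paragraph{The exponent} By \eqref{eq:h}, we have $\delta_0\kappa\le T_1^{-\alpha(u,v)}$, where
\[
\alpha(u,v)=\frac1d\cdot\frac{\nu(d+4)-(\nu-2)u+(d-m+4)v/2}{2\nu+d-u+2v}.
\]
A ratio of affine functions with positive denominator attains its minimum over a triangle at a vertex. The values at $(0,0)$, $(m,0)$ and $(m,m)$ are the flat, narrow and wide terms of \eqref{eq:alpha}. Hence $\alpha(u,v)\ge\alpha$, and the conditional expectation of $r_\lambda(T)$ is at most $C\sqrt{Z_\lambda}\,T_1^{-\alpha}$. Integrating over $\lambda$ with \eqref{eq:Z} and Jensen's inequality completes the proof. \qed

\section{Lower bounds}

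We return to the original coordinates, with $f:\cX\to\R^n$ and $\lambda$ in the simplex.

\begin{lemma}[Coordinates for the weights]\label{lem:coord}
Let $P_\lambda$ be non-degenerate and $0\le j\le m$. There are vectors $v_0,\dots,v_j$ in the range of $B$ and a set $O$ of weights with the following properties. On $O$ we have $\lambda^\top v_0\ge c$. The image of $P_\lambda|_O$ under $\zeta(\lambda)=(\lambda^\top v_i/\lambda^\top v_0)_{i=1}^j$ dominates $c$ times the uniform distribution on $[0,1]^j$.
\end{lemma}
\begin{proof}
The open set in the definition of non-degeneracy spans $\R^n$. So it contains a point $\lambda^0$, interior to the simplex, with $B\lambda^0\ne0$. Put $v_0=B\lambda^0$, so that $v_0^\top\lambda^0>0$. Take independent vectors $v_1,\dots,v_j$ in the range of $B$ that are orthogonal to $\lambda^0$. Then $\zeta(\lambda^0)=0$, and $D\zeta(\lambda^0)$ has rank $j$ and annihilates $\lambda^0$. Hence the restriction of $\zeta$ to the simplex is a submersion at $\lambda^0$. For a small neighbourhood $O$ of $\lambda^0$, the image measure therefore dominates a multiple of Lebesgue measure near $0$. It remains to multiply $v_1,\dots,v_j$ by a large constant.
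\end{proof}

\subsection{Three hard instances (Proof of Theorem~\ref{thm:lower})}

We run one argument with each of the following choices of parameters.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $j$ & $\varrho$ & $K=(\varrho/h)^j$ & $\gamma$\\
\midrule
flat & $0$ & $1$ & $1$ & $2\nu+d$\\
narrow & $m$ & $h$ & $1$ & $2\nu+d-m$\\
wide & $m$ & $1$ & $h^{-m}$ & $2\nu+d+m$\\
\bottomrule
\end{tabular}
\end{center}
For a small constant $c_1<1/16$, set
\[
h=1/\lceil T^{1/\gamma}\rceil,\qquad\delta=h^\nu/\sqrt K,\qquad\varepsilon=c_1\big(h^{2j}\delta^{d-j+4}\big)^{1/d}.
\]
In each row, $T\le h^{-\gamma}=Kh^{j-d}\delta^{-2}$, and $\varepsilon$ has the order in $T$ given by the corresponding term of \eqref{eq:alpha}. So it suffices to prove a lower bound $c\varepsilon$. We also have $\varepsilon\le c_1\delta$, because $h^{2j}\delta^{4-j}\le1$. This is clear for $j\le4$, and otherwise follows from $\delta\ge h^{\nu+m/2}$ and \eqref{eq:cond}.

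\paragraph{Construction} Write $x=(x',x'')\in[0,1]^j\times[0,1]^{d-j}$. Divide $[0,\varrho]^j$ into $K$ open cubes $A$ of side $h$, with centres $x_A$. We call $A\times[0,1]^{d-j}$ the \emph{column} of $A$, and $x_A+[-h/4,h/4]^j$ its \emph{core}. Let $\chi:\R^j\to[0,1]$ be smooth, supported in $(-1/2,1/2)^j$, and equal to one on $[-1/4,1/4]^j$. Let $\psi(z)=\exp(-\norm z^2/(1-\norm z^2))$ on the open unit ball of $\R^{d-j}$, and $\psi=0$ elsewhere. Then $\psi(0)=1$ and $\psi(z)\le(1-\norm z^2)_+$. In dimension zero, these functions equal one.

Draw independent uniform points $\theta_A\in[0,1]^{d-j}$. For a small constant $a>0$, put
\[
W(x)=\delta\sum_A\chi\Big(\frac{x'-x_A}h\Big)\psi\Big(\frac{x''-\theta_A}h\Big),\qquad f(x)=a\Big[\big(W(x)-\norm{x'}^2\big)v_0+2\varrho\sum_{i=1}^jx'_iv_i\Big].
\]
The $K$ bumps have disjoint supports, so $\norm W_{H^p(\R^d)}^2\le CK\delta^2h^{d-2p}$ for $p=0$ and $p=\lceil\tau\rceil$. By interpolation, $\norm W_{H^\tau}^2\le CK\delta^2h^{-2\nu}=C$. Hence $\norm f_\Gamma\le b$ if $a$ is small.

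For $\lambda\in O$, the function $\lambda^\top f$ equals $a(\lambda^\top v_0)F_{\zeta(\lambda)}$ plus a constant, where
\[
F_\zeta(x)=W(x)-\norm{x'-\varrho\zeta}^2 .
\]
Draw $A$ uniformly and then $\varrho\zeta$ uniformly from its core, independently of $f$ and of the run. This law of $\zeta$ has density at most $2^j$. By Lemma~\ref{lem:coord}, it suffices to show that, with probability at least $1/4$, no query is $\varepsilon$-optimal for $F_\zeta$.

The maximum of $F_\zeta$ is $\delta$, attained at $(\varrho\zeta,\theta_A)$. Since $W\le\delta$ and $\sqrt\varepsilon<h/4$, an $\varepsilon$-optimal point lies in the column of $A$ and satisfies
\begin{equation}\label{eq:hit}
\norm{x'-\varrho\zeta}\le\sqrt\varepsilon,\qquad\norm{x''-\theta_A}\le h\sqrt{\varepsilon/\delta}.
\end{equation}

\paragraph{Change of measure} Put $N=\lceil4h^{j-d}\delta^{-2}\rceil\ge4T/K$. Since $A$ is independent of the run, its column receives more than $N$ queries with probability at most $1/4$.

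Now fix $A$ and the bumps of all other columns. Stop the run after its $N$-th query in the column of $A$, or at time $T$ if that comes first. Let $\Prob$ be the joint law of $\theta_A$, $\zeta$ and the stopped history. Let $\Prob_0$ be the same law when the bump of $A$ is removed from the observations. Under $\Prob_0$, the history is independent of $(\theta_A,\zeta)$. So each query in the column meets the support of the removed bump with probability at most $(2h)^{d-j}$, and the chain rule gives
\[
\mathrm{KL}(\Prob_0\,\Vert\,\Prob)\le N(2h)^{d-j}\,\frac{a^2\delta^2\norm{v_0}^2}{2\sigma^2}\le Ca^2 .
\]
For small $a$, Pinsker's inequality bounds the total variation distance by $1/4$. By the same independence, the $\Prob_0$-probability that some query in the column satisfies \eqref{eq:hit} is at most
\[
CN\big(\sqrt\varepsilon/h\big)^j\big(h\sqrt{\varepsilon/\delta}\big)^{d-j}\le Cc_1^{d/2}\le1/4
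\]
for small $c_1$. Adding the three contributions, some query is $\varepsilon$-optimal with probability at most $3/4$. The expected Bayes regret, averaged over the points $\theta_A$, is thus at least $c\varepsilon$. So the same holds for some fixed $f$. \qed

\subsection{The worst weight (Proof of Theorem~\ref{thm:unif})}

Apply Lemma~\ref{lem:coord} to the uniform distribution on the simplex. Use the construction above with
\[
j=m,\qquad\varrho=1,\qquad h=1/\lceil T^{1/(2\nu+d)}\rceil,\qquad\delta=h^\nu,
\]
and the same formula for $\varepsilon$, so that $cT^{-\alpha'}\le\varepsilon\le c_1\delta$. This time $W$ contains only the bump of one uniformly chosen cube $A$, and $\zeta$ is uniform on the core of that same cube. Again $\norm f_\Gamma\le b$, and an $\varepsilon$-optimal point satisfies \eqref{eq:hit}.

Let $\Prob$ be the joint law of $(A,\theta_A,\zeta)$ and the whole run, and let $\Prob_0$ be this law with the bump removed from the observations. Under $\Prob_0$, the run is independent of $(A,\theta_A,\zeta)$. Hence $\mathrm{KL}(\Prob_0\Vert\Prob)\le CTh^da^2\delta^2\le Ca^2$, and the $\Prob_0$-probability that some query satisfies \eqref{eq:hit} is at most
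\[
CT\varepsilon^{m/2}\big(h\sqrt{\varepsilon/\delta}\big)^{d-m}\le Cc_1^{d/2}.
\]
For small $a$ and $c_1$, no query is $\varepsilon$-optimal with probability at least $1/2$ under $\Prob$. Almost every $\zeta$ equals $\zeta(\lambda)$ for some $\lambda\in O$. So some pair $(f,\lambda)$ has $\E\,r_\lambda(T)\ge c\varepsilon$.

It remains to compare $d\alpha'$ with the three terms of \eqref{eq:alpha}. The flat term has the same denominator, and its numerator is larger by $m(\nu-2)$. The narrow term has the same numerator and a smaller denominator. Finally,
\[
d\alpha'=2+(d-m)\frac{\nu-2}{2\nu+d}
\]
is strictly increasing in $\nu$, and the wide term is its value at $\nu+m/2$. Hence $\alpha'<\alpha$. \qed

\end{document}
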